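# A Direct Convergence Proof for Online Group DRO: On the Benefit of Updating the Group Weights First

Claude

*Autonomous unpublished manuscript*

## Abstract

The online algorithm of Sagawa, Koh, Hashimoto and Liang for group distributionally robust optimization (DRO) has expected error $O(m\sqrt{\log m/T})$ on convex problems with $m$ groups. Existing proofs go through stochastic mirror descent or the regret analysis of a two-player game. We give a direct proof of the full guarantee, including its constant, that uses only convexity, two telescoping sums and a variance computation. The algorithm updates the group weights before the model, and for the updated weights the multiplicative-weights inequality has no remainder term. The algorithm also observes only one group per step, so a single second moment controls the noise in all groups. Finally, we show that sharpening two of our estimates improves the rate of the same algorithm by a factor of $\sqrt m$.

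## 1 Introduction

A model with low average loss can still do badly on a small part of the population. Group DRO addresses this by minimizing the largest expected loss over $m$ given groups. Sagawa et al. (2020) proposed a widely used optimizer for this objective. It samples one example, raises the weight of that example's group, and takes a weighted gradient step. Their main theoretical result (their Proposition 2) bounds its expected error on convex problems.

Their proof reduces the claim to a saddle-point theorem of Nemirovski et al. (2009), which does two jobs. It bounds the cost of the multiplicative updates, using strong convexity of the entropy. It also handles the dependence of the worst group on the samples, using a second, auxiliary run of mirror descent.

We show that for this algorithm each job takes a few lines. We read the weight update *backwards* and apply Jensen's inequality to two points. This bounds the observed loss of every group by the very quantity on which the model takes its gradient step, up to a telescoping term. We then pass from observed to expected losses by bounding the largest coordinate of the noise by its Euclidean norm. This costs no factor of $m$, because each observation has at most one nonzero coordinate.

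The resulting proof (Appendix A.1) invokes no convergence theorem, regret bound or concentration inequality. A separate refinement (Appendix A.2) shows that larger step sizes replace the factor $m$ by $\sqrt m$.

## 2 Setup

Let $P_1,\dots,P_m$ be distributions over examples $z=(x,y)$, and let $\ell(\theta;z)$ be the loss of a model $\theta\in\Theta$. The group risks and the worst-group risk are
$$
f_g(\theta):=\mathbb E_{z\sim P_g}[\ell(\theta;z)],\qquad
\mathcal R(\theta):=\max_g f_g(\theta)=\max_{q\in\Delta_m}\sum_{g=1}^m q_gf_g(\theta),
$$
where $\Delta_m$ is the probability simplex. Our hypotheses are those of Sagawa et al.

**Assumption 1.** The set $\Theta\subseteq\mathbb R^d$ is convex and lies in the Euclidean ball of radius $B_\Theta$ about the origin. For each $z$, the function $\ell(\cdot;z):\Theta\to[0,B_\ell]$ is convex and $B_\nabla$-Lipschitz.

We take the three constants to be positive, since otherwise every model is optimal. We may take $\Theta$ to be closed, since the losses extend continuously to its closure. Then $\mathcal R$ has a minimizer $\theta^*$.

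As in the original proof, $\nabla\ell$ denotes a subgradient of norm at most $B_\nabla$. One always exists, because $\theta\mapsto\inf_{u\in\Theta}\{\ell(u;z)+B_\nabla\|\theta-u\|_2\}$ is a convex $B_\nabla$-Lipschitz extension of the loss to $\mathbb R^d$.

## 3 Algorithm

We state the algorithm with two conventions that the original pseudocode leaves implicit and its mirror descent analysis uses. The weights start uniform, and the model is kept in $\Theta$ by the Euclidean projection $\Pi_\Theta$.

> **Algorithm 1** (Sagawa et al., 2020). Start from any $\theta^{(0)}\in\Theta$ and $q^{(0)}=(1/m,\dots,1/m)$. For $t=1,\dots,T$:
>
> 1. Draw a uniformly random group $g_t$ and a fresh example $z_t\sim P_{g_t}$.
> 2. Multiply coordinate $g_t$ of $q^{(t-1)}$ by $\exp\bigl(\eta_q\ell(\theta^{(t-1)};z_t)\bigr)$, and normalize to obtain $q^{(t)}\in\Delta_m$.
> 3. Set $\theta^{(t)}=\Pi_\Theta\bigl(\theta^{(t-1)}-\eta_\theta\,q^{(t)}_{g_t}\nabla\ell(\theta^{(t-1)};z_t)\bigr)$.

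The error of the average iterate $\bar\theta^{(1:T)}:=\frac1T\sum_{t=1}^T\theta^{(t)}$ is
$$
\varepsilon_T:=\mathcal R(\bar\theta^{(1:T)})-\mathcal R(\theta^*).
$$
Let $K:=\sqrt{B_\Theta^2B_\nabla^2+B_\ell^2\log m}$. For a parameter $c>0$, we use the step sizes
$$
\eta_\theta=\gamma B_\Theta^2,\qquad \eta_q=\gamma\log m,\qquad\text{where}\quad \gamma=\frac{c}{K\sqrt T}. \tag{1}
$$
Sagawa et al. do not list their step sizes. The mirror descent tuning that yields their constant corresponds to $c=\sqrt{8/5}$ (compare Zhang et al., 2023, Theorem 1). Our main result recovers their guarantee for a range that includes this value (proof in Appendix A.1).

**Proposition 1.** *Under Assumption 1, for all $m,T\ge1$ and $c\in[1,3]$, Algorithm 1 with step sizes (1) satisfies*
$$
\mathbb E[\varepsilon_T]\le\frac{6mK}{\sqrt T}\le 2m\sqrt{\frac{10\,(B_\Theta^2B_\nabla^2+B_\ell^2\log m)}{T}}.
$$

Larger steps give a better rate (proof in Appendix A.2).

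**Proposition 2.** *Under Assumption 1, for all $m,T\ge1$ and $c=\sqrt m$, Algorithm 1 with step sizes (1) satisfies $\mathbb E[\varepsilon_T]\le 6K\sqrt{m/T}$.*

## 4 Comparison between the direct proof and existing proofs

**Mirror descent.** The theorem cited by Sagawa et al. treats $(\theta,q)$ as one point of a product space. Its proof builds a mixed norm and a strongly convex distance-generating function, which on the simplex requires Pinsker's inequality. It then derives a Bregman inequality for the update. This inequality is applied once to the iterates and once to auxiliary "ghost" iterates driven by the noise, and the results are combined into a bound on the duality gap. Our proof needs none of these constructions.

**No-regret dynamics.** The shortest alternative we know adds the regret bounds of gradient descent and exponential weights (Soma et al., 2022, Appendix C). The second of these bounds rests on a second-order estimate of the normalizing constant. Moreover, expected regret against each *fixed* group does not control the expected loss of the *worst* group, as Zhang et al. (2023) point out. Analyses that account for this add ghost iterates or martingale concentration (Zhang et al., 2023; Bai et al., 2025).

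We keep the elementary gradient descent inequality. We replace the exponential-weights regret theorem with the single line (2), and the concentration argument with the single line (8).

**The order of the updates.** Both approaches call for an unbiased gradient estimate, as would result from using $q^{(t-1)}_{g_t}$ in line 3. Algorithm 1 uses $q^{(t)}_{g_t}$, which depends on the current example, so both need a further correction to cover it as printed. Our proof treats the printed order directly and also covers the other order.

## 5 Related work

**Faster algorithms for group DRO.** Sample complexity $O(m\log m/\epsilon^2)$ is known for several other methods. These clip the gradient estimates (Carmon and Hausler, 2022), query every group at each step (Zhang et al., 2023), or choose groups with a bandit algorithm (Soma et al., 2022; Zhang et al., 2023; Bai et al., 2025); see also Haghtalab et al. (2022). The rate in Proposition 2 is therefore not new, but to our knowledge it had not been shown for Algorithm 1 itself.

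Soma et al. prove a minimax lower bound of order $B_\ell\sqrt{m/T}$, so the power of $m$ in Proposition 2 is optimal. Their upper bound is sharper than ours in that its $B_\Theta B_\nabla$ term does not grow with $m$.

**Sources of the ingredients.** The individual devices we use are known. Inequality (3) is a one-step form of the be-the-leader principle (Kalai and Vempala, 2005) for exponential weights (Freund and Schapire, 1997). M. Zhang (2026) also uses the post-update iterate, in work on alternating regret. Inequality (4) is the usual gradient descent estimate (Zinkevich, 2003).

Arguing on sampled losses first and comparing with their means afterwards appears in Clarkson et al. (2012). Bounding accumulated noise by its Euclidean norm is familiar from Euclidean descent-ascent (e.g., Mohri et al., 2019). The lower-tail estimate in Appendix A.2 follows Maurer (2003). Our contribution is to observe that the update order and the one-coordinate observations of Algorithm 1 make these elementary devices sufficient.

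## 6 Discussion

Updating the weights first and observing one group per step are inconvenient for the general theory, since the former biases the gradient and the latter inflates its norm. In a direct analysis, the same two features keep the proof short. Proposition 2 further shows that the linear dependence on $m$ in the original bound is not forced by uniform sampling.

Like the original proposition, our results concern the worst-group risk of the averaged model on convex problems. We do not bound the duality gap of the averaged weights, and we make no claim about non-convex models.

## A Proofs

Throughout, $a:=B_\Theta B_\nabla$ and $b:=B_\ell\sqrt{\log m}$, so that $K^2=a^2+b^2$. We write
$$
\ell_t:=\ell(\theta^{(t-1)};z_t),\qquad \ell_t^*:=\ell(\theta^*;z_t),\qquad p_t:=q^{(t)}_{g_t},\qquad X_{t,g}:=\ell_t\,\mathbb I[g=g_t].
$$
Sums over $t$ run from $1$ to $T$, and $\mathbb E_t$ denotes expectation given the first $t-1$ rounds.

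### A.1 Convergence rate of Algorithm 1

**Proposition 1.** *Under Assumption 1, for all $m,T\ge1$ and $c\in[1,3]$, Algorithm 1 with step sizes (1) satisfies $\mathbb E[\varepsilon_T]\le 6mK/\sqrt T\le 2m\sqrt{10K^2/T}$.*

*Proof.* Suppose that $m\ge2$; we treat $m=1$ at the end.

**1. A bound on every sample path.** To undo the weight update, we divide by the exponential factor and normalize again:
$$
q_g^{(t-1)}=\frac{q_g^{(t)}e^{-\eta_qX_{t,g}}}{N_t},\qquad N_t=1-p_t+p_te^{-\eta_q\ell_t}\ \ge\ e^{-\eta_qp_t\ell_t}. \tag{2}
$$
The inequality is convexity of the exponential. Taking logarithms gives, for every $g$,
$$
X_{t,g}\le p_t\ell_t+\frac1{\eta_q}\log\frac{q_g^{(t)}}{q_g^{(t-1)}}. \tag{3}
$$
Let $d_t:=\|\theta^{(t)}-\theta^*\|_2^2$. Projection does not increase the distance to $\theta^*$, so expanding the square and using the subgradient inequality gives $d_t\le d_{t-1}-2\eta_\theta p_t(\ell_t-\ell_t^*)+\eta_\theta^2p_t^2B_\nabla^2$. Since $p_t\le1$ and $\eta_\theta B_\nabla^2=\gamma a^2$,
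$$
p_t\ell_t\le p_t\Bigl(\ell_t^*+\frac{\gamma a^2}{2}\Bigr)+\frac{d_{t-1}-d_t}{2\eta_\theta}. \tag{4}
$$
Substitute (4) into (3) and sum over $t$. The logarithmic terms telescope to at most $(\log m)/\eta_q=1/\gamma$, and the distance terms to at most $(2B_\Theta)^2/(2\eta_\theta)=2/\gamma$. Hence
$$
S:=\max_g\sum_tX_{t,g}\ \le\ \frac3\gamma+\sum_tp_t\Bigl(\ell_t^*+\frac{\gamma a^2}{2}\Bigr). \tag{5}
$$

**2. The right side of (5).** Since $N_t\le1$, taking $g=g_t$ in (2) gives
$$
q_{g_t}^{(t-1)}\ \ge\ p_te^{-\eta_qB_\ell}\ \ge\ p_t-\eta_qB_\ell. \tag{6}
$$
Thus $p_t\ell_t^*\le q_{g_t}^{(t-1)}\ell_t^*+\gamma b^2$. Also $\mathbb E_t[q_{g_t}^{(t-1)}\ell_t^*]=\frac1m\sum_gq_g^{(t-1)}f_g(\theta^*)\le\mathcal R(\theta^*)/m$. Because $3/c+c\le4$ for $c\in[1,3]$, we obtain
$$
\mathbb E[S]\ \le\ \frac Tm\mathcal R(\theta^*)+\frac3\gamma+\gamma K^2T\ \le\ \frac Tm\mathcal R(\theta^*)+4K\sqrt T. \tag{7}
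$$

**3. The left side of (5).** We have $\mathbb E_t[X_{t,g}]=f_g(\theta^{(t-1)})/m$. The summands of $M_g:=\sum_t(\mathbb E_t[X_{t,g}]-X_{t,g})$ are martingale differences, so their variances add. Since $\sum_gX_{t,g}^2=\ell_t^2\le B_\ell^2$,
$$
\mathbb E\bigl[\max_gM_g\bigr]\le\Bigl(\sum_g\mathbb E[M_g^2]\Bigr)^{1/2}\le\Bigl(\sum_t\sum_g\mathbb E[X_{t,g}^2]\Bigr)^{1/2}\le B_\ell\sqrt T. \tag{8}
$$
Let $\tilde\theta:=\frac1T\sum_t\theta^{(t-1)}$. By convexity of each $f_g$,
$$
\mathcal R(\tilde\theta)\le\max_g\frac1T\sum_tf_g(\theta^{(t-1)})\le\frac mT\Bigl(S+\max_gM_g\Bigr). \tag{9}
$$

Finally, $\bar\theta^{(1:T)}-\tilde\theta=(\theta^{(T)}-\theta^{(0)})/T$ and $\mathcal R$ is $B_\nabla$-Lipschitz, so replacing $\tilde\theta$ with $\bar\theta^{(1:T)}$ costs at most $2a/T$. Combining (7)–(9),
$$
\mathbb E[\varepsilon_T]\le\frac{m(4K+B_\ell)}{\sqrt T}+\frac{2a}{T}\le\frac{m\,(4K+\sqrt2\,b+a)}{\sqrt T}\le\frac{6mK}{\sqrt T}.
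$$
Here we used $m\ge2$, $\log m\ge\frac12$ and $\sqrt2\,b+a\le\sqrt3\,K$.

If $m=1$, then $p_t=1$ and $K=a$. Averaging (4), taking expectations and using convexity gives $\mathbb E[\mathcal R(\tilde\theta)]-\mathcal R(\theta^*)\le(2/c+c/2)K/\sqrt T\le4K/\sqrt T$. Adding $2a/T$ again gives the claimed bound.

The second inequality of the proposition is $6\le2\sqrt{10}$. ∎

**Remark.** The same proof applies if line 3 of the algorithm uses the old weight $r_t:=q^{(t-1)}_{g_t}$. In that case (4) holds with $r_t$ in place of $p_t$, and (6) gives $p_t\ell_t\le r_t\ell_t+\gamma b^2$. Substituting these into (3) leads to (7) as before.

### A.2 Improved rate with larger step sizes

**Proposition 2.** *Under Assumption 1, for all $m,T\ge1$ and $c=\sqrt m$, Algorithm 1 with step sizes (1) satisfies $\mathbb E[\varepsilon_T]\le 6K\sqrt{m/T}$.*

*Proof.* Proposition 1 covers $m=1$, so let $m\ge2$. Inequalities (5), (6) and (9) hold for every $\gamma>0$. We sharpen (7) and (8).

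Let $\alpha:=\eta_qB_\ell$. By (6), $p_t\le e^\alpha q_{g_t}^{(t-1)}$. We have $\mathbb E_t[q_{g_t}^{(t-1)}]=1/m$ and $\mathbb E_t[q_{g_t}^{(t-1)}\ell_t^*]\le\mathcal R(\theta^*)/m$, so (5) gives
$$
\mathbb E[S]\le\frac3\gamma+\frac Tm\,e^\alpha\Bigl(\mathcal R(\theta^*)+\frac{\gamma a^2}2\Bigr). \tag{10}
$$

Next, $\mathbb E_t[X_{t,g}^2]\le B_\ell^2/m$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For any $\lambda>0$, it follows that
$$
\mathbb E_t\bigl[e^{-\lambda X_{t,g}}\bigr]\le\exp\Bigl(-\lambda\,\mathbb E_t[X_{t,g}]+\frac{\lambda^2B_\ell^2}{2m}\Bigr).
$$
Conditioning successively gives $\mathbb E[e^{\lambda M_g}]\le\exp\bigl(\lambda^2B_\ell^2T/(2m)\bigr)$. By Jensen's inequality, with $\lambda=B_\ell^{-1}\sqrt{2m(\log m)/T}$,
$$
\mathbb E\bigl[\max_gM_g\bigr]\le\frac1\lambda\log\sum_g\mathbb E[e^{\lambda M_g}]\le\frac{\log m}\lambda+\frac{\lambda B_\ell^2T}{2m}=b\sqrt{\frac{2T}m}. \tag{11}
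$$

Take expectations in (9), insert (10) and (11), and multiply by $e^{-\alpha}\le1$:
$$
e^{-\alpha}\,\mathbb E[\mathcal R(\tilde\theta)]\le\mathcal R(\theta^*)+\frac{\gamma a^2}2+\frac{3m}{\gamma T}+b\sqrt{\frac{2m}T}.
$$
Since $0\le\mathcal R\le B_\ell$, the left side is at least $\mathbb E[\mathcal R(\tilde\theta)]-\alpha B_\ell=\mathbb E[\mathcal R(\tilde\theta)]-\gamma b^2$. Passing to $\bar\theta^{(1:T)}$ again costs at most $2a/T$. With $\gamma=K^{-1}\sqrt{m/T}$ and $m\ge2$, we conclude that
$$
\mathbb E[\varepsilon_T]\le\gamma K^2+\frac{3m}{\gamma T}+b\sqrt{\frac{2m}T}+\frac{2a}T\le\sqrt{\frac mT}\,\bigl(4K+\sqrt2\,(a+b)\bigr)\le6K\sqrt{\frac mT}.\qquad∎
$$
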